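# Polygonal approximation of shapes under Signorini unilateral conditions: a Babuška-type paradox for the contact set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Signorini problem of plane linear elasticity when a smooth shape is replaced by inscribed polygons with sides of length at most $h$. The displacements converge, but in general the contact sets do not. Near a point with contact pressure $p$, curvature $\kappa$ and slip $u_\tau$, the polygons touch the foundation on the asymptotic proportion $\frac2\pi\arctan\big(p/(M|\kappa u_\tau|)\big)$ of the boundary, where $M$ is an elastic modulus. The contact pressure has an explicit limit law, derived from the Cauchy distribution. Both limits hold for anisotropic materials and for every choice of the vertices. For equally spaced vertices we also compute the leading terms of the energy error and of the displacement error, which have orders $h$ and $h^{1/2}$.

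**Keywords:** Signorini unilateral conditions, shape sensitivity analysis, polygonal approximation, Babuška paradox, Young measures, harmonic measure.

**AMS Classification:** 74M15, 49Q12, 49J40, 35J86, 35B27.

## 1 Introduction

**Motivation.** In [11], Jacob de Cordemoy computes the shape gradient of the energy of an elastic body under Signorini conditions, for deformations of class $\mathcal C^2$. In this model the constraint $u\cdot n\le0$ is written with the normal of the current shape, so it changes with the shape. The simulations of [11, Section 4] start from a disk, use affine meshes, and assume that the state is in $H^2$ at each iteration.

An affine mesh replaces the disk by an inscribed polygon. This moves the boundary by only $O(h^2)$, but it is not a $\mathcal C^2$ deformation, and it turns the normal by $O(h)$. We ask which features of the Signorini problem survive this replacement: the displacement, the energy, the contact pressure, the contact set.

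**Novelties compared with existing literature.** For bilateral boundary conditions, solutions on polygons may converge to the solution of a different problem. This is the Sapondzhyan–Babuška paradox. We refer to [14] for plates, to [15] for the Lamé system, and to [4, 20] for recent work. On the unilateral side, supported plates are known to lift near corners [16], and upper error bounds for finite element schemes with curved contact boundaries go back to [9, 10].

The paradox found here is of another kind, since the limit displacement is the right one while the contact set and the pressure are wrong at leading order. To our knowledge, neither this effect nor its independence from the mesh has been observed before. We assume nothing on the ratios between side lengths, on the structure of the contact set, or on the regularity of the solution.

Several ingredients are borrowed. The reduction of elastic contact to a scalar nonlocal problem is due to Schumann [17], and the squaring of a holomorphic function to Lewy [13]. The cell problem of Subsection 2.3.2 describes a periodic array of tilted punches. Such problems are classical (see [5]), and we claim no novelty for its solution. The appearance of the Cauchy law for Herglotz functions, whatever the position of their poles, goes back to Boole's identity; Lemma 2.2 is a stable variant of an argument of Aizenman and Warzel [2]. Lemma 2.6 uses convexity on the detachment set, as Carneiro and Svaiter [6] do for maximal functions.

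**Description of the problem and methodology.** Let $\Omega\subset\mathbb R^2$ be bounded by a $\mathcal C^\infty$ Jordan curve $\Gamma$, with arclength $s$, unit tangent $\tau$, outward normal $n$ and curvature $\kappa$, so that $\partial_sn=\kappa\tau$. Let $\Gamma_D$ be a nonempty finite union of closed arcs of positive length, and $\Gamma_S:=\Gamma\setminus\Gamma_D$. Let $f\in H^1(\mathbb R^2,\mathbb R^2)$. The stiffness tensor $A$ is constant, has the usual symmetries, and is positive definite on symmetric matrices.

On $H^1_D:=\{v\in H^1(\Omega,\mathbb R^2)\mid v=0\text{ on }\Gamma_D\}$ we use the scalar product $\langle v,w\rangle:=\int_\Omega Ae(v):e(w)$ and its norm $\|\cdot\|$. The Signorini energy is
$$\mathcal J(\Omega):=\min_{v\in\mathcal K}\mathcal E(v),\qquad \mathcal E(v):=\tfrac12\|v\|^2-\int_\Omega f\cdot v,\qquad \mathcal K:=\{v\in H^1_D\mid v_n\le0\text{ on }\Gamma_S\}.$$
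The minimizer $u$ and the contact pressure $p$ satisfy
$$-\operatorname{div}(Ae(u))=f\ \text{ in }\Omega,\qquad Ae(u)n=-pn,\quad u_n\le0,\quad p\ge0,\quad pu_n=0\ \text{ on }\Gamma_S. \tag{SP}$$

For $h$ in a sequence tending to $0$, divide $\Gamma_S$ into $N_h$ arcs $I_j=(s_j,s_j+\ell_j)$ with $\ell_j\le h$, and replace each arc by its chord. This gives a shape $\Omega_h$. Let $u_h$ be the exact solution to the Signorini problem on $\Omega_h$, with normal $n_h$, pressure $p_h$ and contact set $C_h:=\{u_h\cdot n_h=0\}$. Boundary quantities are carried to $\Gamma_S$ by projection along $n$, and $\overline u_h\in H^1_D$ is the pull-back of $u_h$ defined in Subsection 3.1.

Let $M(s)>0$ be the contact modulus defined in (A.1). For an isotropic material, $M=2\mu(\lambda+\mu)/(\lambda+2\mu)$. We set
$$a:=\kappa u_\tau,\qquad q:=M|a|,\qquad \rho:=\sqrt{p^2+q^2}.$$

The mechanism is as follows. The gap $-u_h\cdot n_h$ jumps at each vertex, in a direction given by the sign of $a$. A convexity argument shows that it is almost monotone on each side. The pressure and the slope of the gap are then, up to small errors, the real and imaginary parts of a holomorphic function with values in a quadrant. Complementarity puts the boundary values on the edges of this quadrant, so their distribution is a harmonic measure.

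**Main theoretical results.** Item (ii) uses the following assumption, which holds for instance if $\kappa$ changes sign finitely many times.

(H) Almost every point of $\Gamma_S$ has a neighborhood on which $\kappa\ge0$, or one on which $\kappa\le0$.

(i) One has $\|\overline u_h-u\|\le Ch^{1/2}$ (Proposition 3.1). If $pq\not\equiv0$, then $\|\overline u_h-u\|\ge cN_h^{-1/2}$ for small $h$, wherever the vertices are placed (Corollary 3.6).

(ii) Under (H), for any choice of the vertices, $p_h$ is asymptotically distributed at almost every point as
$$\sqrt{\big(p^2-q^2+2pq\cot\pi x\big)_+},\qquad x\text{ uniform in }(0,1). \tag{1.1}$$
Outside the degenerate set $\{u_n=p=q=0\}$, one has
$$\mathbf 1_{C_h}\ \overset{*}{\rightharpoonup}\ \frac2\pi\arctan\frac pq \quad\text{in }L^\infty, \tag{1.2}$$
where the right-hand side is read as $0$ if $p=0$, and as $1$ if $q=0<p$ (Theorem 3.4 and Corollary 3.5).

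(iii) For equally spaced vertices (Theorem 3.8),
$$\mathcal J(\Omega_h)=\mathcal J(\Omega)+h\int_{\Gamma_S}E+o(h),\qquad \|\overline u_h-u\|^2=h\int_{\Gamma_S}D+o(h), \tag{1.3}$$
where $E=D=0$ if $pq=0$, and otherwise
$$E:=\frac1{2\pi M}\Big(2pq\arctan\frac qp+q^2\log\frac\rho q-p^2\log\frac\rho p\Big),\qquad D:=\frac1{\pi M}\Big(q^2\log\frac\rho q+p^2\log\frac\rho p\Big). \tag{1.4}$$

These results concern exact solutions in dimension two. We treat neither polyhedra nor the additional error of a finite element discretization.

**Organization of the paper.** Section 2 collects the tools and solves two auxiliary scalar problems. The main results are proved in Section 3, and Section 4 gives an explicit example. Appendix A states the classical facts on elasticity that we use.

## 2 Preliminaries

Throughout, $h$ is small, and $C,c>0$ do not depend on $h$ or on the subdivision.

### 2.1 Reminders on Young measures and conjugate functions

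A sequence of complex functions $W_h$ *generates* the family of probability measures $(\nu^s)$ if $\Phi(W_h)$ converges weakly-$*$ in $L^\infty$ to $s\mapsto\int\Phi\,d\nu^s$, for every bounded continuous $\Phi$. Every bounded sequence in $L^1$ has a subsequence with this property [3]. Adding a sequence which converges in measure to $r$ translates $\nu^s$ by $r(s)$.

We identify $\Gamma$ with the unit circle through $s\mapsto e^{2i\pi s/|\Gamma|}$. The conjugation operator $\mathcal H$ has symbol $-i\operatorname{sgn}\xi$ and kernel $|\Gamma|^{-1}\cot(\pi(s-t)/|\Gamma|)$. For real $P\in L^\gamma$ with $\gamma>1$, the function $P+i\mathcal HP$ belongs to the Hardy space $\mathbb H^\gamma$ of the disk. Let $K_z$ be the Poisson probability measure with pole $z$. We use two classical theorems [8].

* (Fatou) If a finite measure has a symmetric derivative at $s$, then its Poisson integral converges radially to this derivative.
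* (Kolmogorov) If $B\in\mathbb H^\gamma$ and $\operatorname{Re}B(z)=0$, then $K_z\{|B|>t\}\le Ct^{-1}\int|\operatorname{Im}B|\,dK_z$, with an absolute constant $C$.

**Definition 2.1.** Let $w\in\mathbb C$ with $\operatorname{Re}w\ge0$. If $w^2\in\mathbb R$, we set $\nu_w:=\delta_w$. Otherwise $\nu_w$ is the harmonic measure at $w$ of the open quadrant containing $w$.

The map $z\mapsto z^2$ sends a quadrant conformally onto a half-plane. Hence, for $w=p\pm iq$, it sends $\nu_w$ to the Cauchy law of $p^2-q^2+2pq\cot\pi x$, with $x$ uniform in $(0,1)$. If $pq>0$, the $\nu_w$-mass of the real half-axis is $\frac2\pi\arctan(p/q)$.

**Lemma 2.2.** *Let $F_k\in\mathbb H^\gamma$ with $\operatorname{Re}F_k\ge0$, and let $z_k$ be points of the disk. Assume that*

1. *$F_k(z_k)\to w$;*
2. *$\int(\operatorname{Im}F_k)_-\,dK_{z_k}\to0$, or $\int(\operatorname{Im}F_k)_+\,dK_{z_k}\to0$;*
3. *the law of $F_k$ under $K_{z_k}$ converges weakly to a probability measure $\nu$ carried by $\{z\mid z^2\in\mathbb R\}$.*

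*Then $\nu=\nu_w$.*

*Proof.* Replacing $F_k(z)$ by $\overline{F_k(\bar z)}$ if necessary, we assume the first alternative in 2. Then $w$ lies in the closed first quadrant and $\nu$ is carried by its boundary.

Let $B_k\in\mathbb H^\gamma$ satisfy $\operatorname{Im}B_k=(\operatorname{Im}F_k)_-$ on the circle and $\operatorname{Re}B_k(z_k)=0$. Then $B_k(z_k)\to0$, and $B_k\to0$ in $K_{z_k}$-probability by Kolmogorov's inequality. For $\xi,\eta\ge0$, the holomorphic function $\exp(-\xi F_k+i\eta(F_k+B_k))$ is bounded by $1$. Passing to the limit in its Poisson formula gives
$$\int e^{-\zeta z}\,d\nu(z)=e^{-\zeta w},\qquad\zeta=\xi-i\eta.$$
The measure $\nu_w$ satisfies the same identity.

Let $L_1(\zeta)$ and $L_2(\zeta)$ be the integrals of $e^{-\zeta z}$ against $\nu-\nu_w$ over $[0,\infty)$ and over $i(0,\infty)$. Then $L_1=-L_2$ is bounded and continuous for $\xi,\eta\ge0$, and holomorphic inside. Moreover $L_1$ is real for $\eta=0$, and $L_2$ is real for $\xi=0$. Thus $\operatorname{Im}L_1=0$ and $L_1$ is constant. Since $L_2(-i\eta)\to0$ as $\eta\to\infty$, both functions vanish. Injectivity of the Laplace transform gives $\nu=\nu_w$. ∎

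### 2.2 Boundary identities on the smooth shape

**Lemma 2.3.** *Let $\gamma\in(1,2]$. Let $w\in H^1(\Omega,\mathbb R^2)$ satisfy $-\operatorname{div}(Ae(w))=k\in L^\gamma(\Omega)$ and $Ae(w)n=-\phi n+t$, with $\phi,t\in L^\gamma(\Gamma)$. Set $r:=\mathcal H(\phi/M)-n\cdot\partial_sw$. Then*
$$\|r\|_{L^\gamma(\Gamma)}+\|\phi\|_{H^{-1/2}(\Gamma)}\le C\big(\|w\|_{H^1(\Omega)}+\|k\|_{L^\gamma(\Omega)}+\|t\|_{L^\gamma(\Gamma)}\big).$$
*If $w\in H^2$, $k\in H^1$ and $t\in H^{3/2}$, then $r\in H^{3/2}(\Gamma)$.*

*Proof.* Let $w^0\in W^{2,\gamma}(\Omega)\subset H^1(\Omega)$ solve the system with source $k$ and zero trace. With the notation of Subsection A.2,
$$\Lambda w=-\phi n+\tilde t,\qquad\tilde t:=t-Ae(w^0)n\in L^\gamma(\Gamma).$$
The bound on $\phi$ follows, since $L^\gamma(\Gamma)\subset H^{-1/2}(\Gamma)$. Applying the parametrix $\mathcal N$ gives
$$n\cdot\partial_sw=-n\cdot\partial_s\mathcal N(\phi n)+n\cdot\partial_s\mathcal N\tilde t+\mathcal Sw,$$
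with $\mathcal S$ smoothing. The operator acting on $\tilde t$ has order $0$. By (A.1), the one acting on $\phi$ has principal symbol $-i\operatorname{sgn}(\xi)/M$, so it differs from $\phi\mapsto\mathcal H(\phi/M)$ by an operator of order $-1$. This proves the estimate. In the second case $\phi\in H^{1/2}$ and $\tilde t\in H^{3/2}$, and the same formula applies. ∎

By Proposition A.1, $u$ is $H^2$ near each point of $\Gamma_S$, hence continuous there, and $p\in H^{1/2}_{\rm loc}(\Gamma_S)$. The continuity of $p$ is classical too (see [12]); we include a short proof.

**Lemma 2.4.** *The pressure $p$ is continuous on $\Gamma_S$. For all $w\in H^1_D$,*
$$\int_{\Gamma_S}p|w|\le C\|w\|,\qquad\langle u,w\rangle-\int_\Omega f\cdot w=-\int_{\Gamma_S}pw_n. \tag{2.1}$$

*Proof.* Let $\chi\ge0$ be a smooth cut-off vanishing near $\Gamma_D$. Set $P:=\chi p/M$, $g:=-\chi u_n$ and $G:=P+i\mathcal HP\in\mathbb H^4$. Lemma 2.3, applied to $\chi u$, gives $g'=r_0-\mathcal HP$ with $r_0\in H^{3/2}\subset\mathcal C^{0,1/2}$. Since $Pg'=0$ a.e., the function $Y:=(G-ir_0)^2=(P-ig')^2$ is real.

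If $\Pi$ is the projection on negative frequencies, then $\Pi Y=-2i[\Pi,r_0]G-\Pi(r_0^2)$. The kernel of the commutator is continuous off the diagonal and is $O(|s-t|^{-1/2})$, so $\Pi Y$ is continuous. As $Y$ is real, it is continuous, and so is $P=\sqrt{Y_+}$.

The identity in (2.1) is Green's formula when $w$ vanishes near the endpoints of $\Gamma_S$. Applied to $|w|n$, with $n$ smoothly extended to $\overline\Omega$, it gives the inequality for such $w$. These functions are dense in $H^1_D$ because points have zero capacity, and both statements extend by Fatou's lemma and continuity. ∎

### 2.3 Two auxiliary contact problems

#### 2.3.1 A scalar problem with jumps

**Definition 2.5.** Fix $\gamma>1$. A *contact triple* $(g,P,r)$ consists of a piecewise absolutely continuous function $g$ on $\Gamma$ with finitely many jumps, of $P\in L^\gamma(\Gamma)$ and of $r\in L^1(\Gamma)$, such that
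$$g\ge0,\qquad P\ge0,\qquad Pg=0,\qquad g'=r-\mathcal HP\qquad\text{a.e.}$$
Here $g'$ is the pointwise derivative. The distributional derivative is $g'\,ds+\mu$, and $\mu$ is called the *jump measure*.

The next estimate does not involve the distances between the jumps. This is why no condition on the mesh will be needed.

**Lemma 2.6.** *Let $(g,P,r)$ be a contact triple, let $I=(s',s'')$ be an arc whose ends are not jump points, and let $t\in\mathbb R$. Then*
$$\int_I(g')_\pm\le2\int_I|r-t|+\mu_\mp(I)+g(s')+g(s'').$$

*Proof.* Up to reversing the orientation, it suffices to treat $(g')_+$. Let $O\subset I$ be the open set where both one-sided limits of $g$ are positive. Then $g'=0$ a.e. on $I\setminus O$.

On a component $(c,d)$ of $O$ we have $P=0$. Since $P\ge0$ and the cotangent decreases, $t-\mathcal HP$ is nondecreasing there. Choose $e\in[c,d]$ such that it is nonpositive on $(c,e)$ and nonnegative on $(e,d)$. Then
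$$\int_c^d(g')_+\le\int_c^d|r-t|+\int_e^d(t-\mathcal HP)\le2\int_c^d|r-t|+\int_e^dg'.$$
As $g\ge0$, the last integral is at most $g(d^-)+\mu_-((c,d))$. If $d\ne s''$, one of the limits $g(d^\pm)$ is zero, so $g(d^-)=\mu_-(\{d\})$. Summing over the components concludes the proof. ∎

**Proposition 2.7.** *Let $(g_h,P_h,r_h)$ be contact triples with jump measures $\mu_h$. Assume that*

1. *$g_h\to g$ uniformly, with $g$ absolutely continuous;*
2. *$r_h\to r$ in $L^1$, and $P_h\to P\in L^\gamma$ in the sense of distributions;*
3. *$(\mu_h)_\pm\to m_\pm\,ds$ weakly as measures, for some $m\in L^1$.*

*Then $W_h:=P_h-ig_h'$ generates $(\nu_{W(s)})$, where $W:=P+i(\mathcal HP-r)$.*

*Proof.* The integrals of $P_h\ge0$ converge, and Lemma 2.6, applied to $\Gamma$ minus a point, bounds $g_h'$ in $L^1$. Along a subsequence, $W_h$ therefore generates some $(\nu^s)$, and $(g_h')_\pm\,ds$ converges weakly to a measure $\vartheta_\pm$. Since $P_hg_h'=0$ a.e., $\nu^s$ is carried by $\{z^2\in\mathbb R\}$. It suffices to show that $\nu^s=\nu_{W(s)}$ a.e.

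Near a point where $g>0$ we have $P_h=0$ for small $h$, so $\mathcal HP_h\to\mathcal HP$ locally uniformly. There $W_h\to W\in i\mathbb R$ in $L^1$, and the claim holds.

Now let $s$ be a density point of $\{g=0\}$. Discarding a null set, we assume that $\vartheta_\pm$ are differentiable at $s$. We also assume that $s$ is a Lebesgue point of $r$, $m$, $P$, $\mathcal HP$, and of $s'\mapsto\int\Phi(z+ir(s'))\,d\nu^{s'}(z)$ for all $\Phi$ in a countable dense subset of $\mathcal C_0(\mathbb C)$.

There are arbitrarily small arcs $I$ centered at $s$ whose ends lie in $\{g=0\}$ and are not jump points of any $g_h$. For these, Lemma 2.6 with $t=r(s)$ gives in the limit
$$\vartheta_\pm(I)\le2\int_I|r-r(s)|+\int_Im_\mp .$$
Suppose $m(s)\ge0$, the other case being symmetric. Then $\vartheta_+$ has derivative $0$ at $s$. Consider
$$F_h:=P_h+i\mathcal HP_h-ir(s)=W_h+i(r_h-r(s))\in\mathbb H^\gamma .$$
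It satisfies $\operatorname{Re}F_h\ge0$ and $(\operatorname{Im}F_h)_-\le(g_h')_++|r_h-r(s)|$. Let first $h\to0$, and then $z\to s$ radially. By Fatou's theorem, $F_h(z)\to W(s)$, the integral $\int(\operatorname{Im}F_h)_-\,dK_z$ tends to $0$, and the law of $F_h$ under $K_z$ tends to $\nu^s$. Lemma 2.2, applied to a diagonal sequence, gives $\nu^s=\nu_{W(s)}$. ∎

#### 2.3.2 A periodic problem

Here $M>0$, $p\ge0$ and $a\in\mathbb R$ are constants, and $q=M|a|$. On $1$-periodic functions, let $|\partial|$ be the Fourier multiplier $2\pi|k|$, and set $[V]^2:=\int_0^1V|\partial|V$. Define
$$\mathcal P(V):=\frac M2[V]^2-p\int_0^1V,\qquad\mathcal D(V):=-\frac M2[V]^2+Ma\int_0^1(x-\tfrac12)|\partial|V .$$

**Proposition 2.8.** *There is a periodic $V^*\in W^{1,3/2}$ such that, on $(0,1)$,*
$$g^*:=a(x-\tfrac12)-V^*\ge0,\qquad P^*:=p-M|\partial|V^*\ge0,\qquad P^*g^*=0 .$$
*With $E$ and $D$ as in (1.4), one has $\mathcal P(V^*)=\mathcal D(V^*)=E$ and $M[V^*]^2=D$. Moreover $D\le2E\le p|a|$, and*
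$$\mathcal P(V)\ge E+\tfrac M2[V-V^*]^2\qquad\text{for all periodic }V\in H^{1/2}\text{ with }V\le a(x-\tfrac12)\text{ on }(0,1). \tag{2.2}$$

*Proof.* If $pq=0$, take $V^*=-|a|/2$. Otherwise we may assume $a>0$, by the reflection $x\mapsto1-x$. On the unit disk, let $F$ be the square root, with values in the fourth quadrant, of
$$p^2-q^2-2ipq\,\frac{1+X}{1-X}.$$
Then $F\in\mathbb H^{3/2}$, $F_0:=F(0)=p-iq$, and $F(e^{2i\pi x})^2=p^2-q^2+2pq\cot\pi x$.

Define $V^*$ by $V^*(0)=-a/2$ and $M(V^*)'=q+\operatorname{Im}F$. The right-hand side is the conjugate function of $\operatorname{Re}F$. Hence $V^*$ is periodic, $P^*=\operatorname{Re}F\ge0$ and $Mg^*(x)=-\int_0^x\operatorname{Im}F\ge0$. The function $F$ is real on an interval $(0,x_0)$ and imaginary on $(x_0,1)$, so $P^*g^*=0$.

Expanding the square gives
$$\mathcal P(V)-\mathcal D(V^*)=\frac M2[V-V^*]^2+\int_0^1P^*\big(a(x-\tfrac12)-V\big).$$
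This proves $\mathcal P(V^*)=\mathcal D(V^*)$, and (2.2) once this common value is identified. Termwise integration and the substitution $X=(F^2-F_0^2)/(F^2-\overline F_0^2)$ give
$$\begin{aligned}\int_0^1(\tfrac12-x)F(e^{2i\pi x})\,dx&=\frac i{2\pi}\int_0^1\frac{F(X)-F_0}X\,dX=\frac i\pi\int_{F_0}^\infty\Big(\frac p{F+\overline F_0}-\frac{F_0}{F+F_0}-\frac{iq}{F-\overline F_0}\Big)dF\\&=\frac i\pi\big(F_0\log F_0+iq\log(-iq)-p\log p\big),\end{aligned}$$
with principal logarithms, the path lying in the fourth quadrant. By integration by parts, the imaginary part of the left-hand side is $q/2+M\int_0^1V^*$. With $\beta:=\arctan(q/p)$, we obtain
$$\int_0^1(\tfrac12-x)P^*=\frac1\pi\Big(p\beta+q\log\frac\rho q\Big),\qquad M\int_0^1V^*=\frac1\pi\Big(p\log\frac\rho p-q\beta\Big).$$
Inserting these values into $\mathcal P(V^*)=\mathcal D(V^*)$ yields $M[V^*]^2=D$, and then $\mathcal P(V^*)=E$. Finally $\int_0^1V^*\le0$ gives $D\le2E$, and (2.2) with $V=-|a|/2$ gives $2E\le p|a|$. ∎

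## 3 Main results

### 3.1 Setting of the polygonal perturbation

Near $\Gamma$, we write $(s,y)$ for the point $s-yn(s)$. The chord of $I_j$ is a graph $y=b_h(s)$, where $b_h$ vanishes at both ends of $I_j$ and $|b_h''|\le C$. Set $d(s):=(s-s_j)(s_j+\ell_j-s)/\ell_j$ on $I_j$. This lies between $\frac12\operatorname{dist}(s,\partial I_j)$ and $\operatorname{dist}(s,\partial I_j)$, and we have $|b_h|\le C\ell_jd$ and $|b_h'|\le C\ell_j$.

The normal of the chord equals the value of $n$ at the midpoint of $I_j$, up to $O(\ell_j^2)$. Thus, with $x_h(s):=(s-s_j)/\ell_j$,
$$n_h=n-\ell_j\kappa\,(x_h-\tfrac12)\,\tau+O(\ell_j^2)\qquad\text{on }I_j. \tag{3.1}$$

Fix $\zeta\in\mathcal C_c^\infty(-1,1)$ equal to $1$ near $0$. Let $\theta_h(s,y):=-b_h(s)\zeta(y/d(s))n(s)$ for $s\in I_j$, and $\theta_h:=0$ elsewhere. In $\overline\Omega$, this field is smooth away from the vertices and vanishes outside the sets $L_j:=\{s\in I_j,\ 0\le y<d(s)\}$. On $L_j$,
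$$|\theta_h|\le C\ell_j^2,\qquad|\nabla\theta_h|\le C\ell_j,\qquad|\nabla^2\theta_h|\le C\ell_j/d. \tag{3.2}$$
So $T_h:=\mathrm{id}+\theta_h$ is a bi-Lipschitz map of the plane which sends $\Omega$ onto $\Omega_h$.

The function $\overline u_h:=u_h\circ T_h$ minimizes
$$\mathcal E_h(v):=\tfrac12\langle v,v\rangle_h-\int_\Omega f_h\cdot v,\qquad\langle v,w\rangle_h:=\int_\Omega A_h\nabla v:\nabla w,$$
over $\mathcal K_h:=\{v\in H^1_D\mid v\cdot n_h\le0\text{ on }\Gamma_S\}$, and the minimum is $\mathcal J(\Omega_h)$. Here $A_h\xi:=\det(\nabla T_h)A(\xi\nabla T_h^{-1})\nabla T_h^{-\top}$ and $f_h:=\det(\nabla T_h)f\circ T_h$.

The union of the $L_j$ has area $O(h)$ and $f\in H^1$. Hence (3.2) gives $\|f_h-f\|_{L^2}=o(h)$ and
$$|\mathcal E_h(v)-\mathcal E(v)|\le Ch\|\nabla v\|^2_{L^2(\cup_jL_j)}+o(h)\|v\|. \tag{3.3}$$
The forms $\langle\cdot,\cdot\rangle_h$ are uniformly coercive on $H^1_D$, so $\overline u_h$ is bounded.

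**Proposition 3.1.** *One has $|\mathcal J(\Omega_h)-\mathcal J(\Omega)|+\|\overline u_h-u\|^2\le Ch$.*

*Proof.* Choose $C_0$ with $|n_h-n|\le C_0h/2$, and set $S_hv:=v-C_0h|v|n$. Since $n\cdot n_h\ge\frac12$, the map $S_h$ sends $\mathcal K$ into $\mathcal K_h$ and $\mathcal K_h$ into $\mathcal K$. It satisfies $\|S_hv-v\|\le Ch\|v\|$. By (3.3) and strong convexity,
$$\mathcal J(\Omega)+\tfrac12\|S_h\overline u_h-u\|^2\le\mathcal E(S_h\overline u_h)\le\mathcal J(\Omega_h)+Ch\le\mathcal E_h(S_hu)+Ch\le\mathcal J(\Omega)+2Ch.$$
Both bounds follow. ∎

### 3.2 Limit law of the pressure and limit of the contact set

In the next two lemmas, $\Sigma$ is a compact subarc of an open arc of $\Gamma_S$ on which $\kappa$ does not change sign. Constants may depend on $\Sigma$. We write $Q_r(s_0):=\{|s-s_0|<r,\ 0<y<r\}$.

**Lemma 3.2.** *There are $\alpha\in(0,1)$ and $r_0>0$ such that $\|\nabla\overline u_h\|_{L^2(Q_r(s_0))}\le Cr^\alpha$ for all $s_0\in\Sigma$ and $r\le r_0$. Moreover $\overline u_h$ is continuous on $\Sigma$ and converges uniformly to $u$ there.*

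*Proof.* Let $\overline c$ be the mean of $\overline u_h$ on $U:=Q_{3r}\setminus Q_r$. The normal of each chord equals $n$ at some point of the corresponding arc. Hence the angle of $n_h$ is monotone on $(s_0-3r,s_0+3r)$, and it varies by less than $\pi/3$ if $r$ and $h$ are small.

Let $|t-s_0|<2r$, $s\in(s_0-3r,s_0-2r)$ and $s'\in(s_0+2r,s_0+3r)$. Then $n_h(t)$ is a combination of $n_h(s)$ and $n_h(s')$ with coefficients in $[0,1]$. Since $\overline u_h\in\mathcal K_h$,
$$\overline c\cdot n_h(t)\le|\overline c-\overline u_h(s)|+|\overline c-\overline u_h(s')|.$$
Averaging in $s,s'$ and using the trace and Poincaré inequalities, we get $\overline c\cdot n_h(t)\le\delta:=C\|\nabla\overline u_h\|_{L^2(U)}$. The vector $c_0:=\overline c-2\delta n(s_0)$ therefore satisfies $c_0\cdot n_h(t)\le0$, and $\|\overline u_h-c_0\|_{L^2(U)}\le Cr\|\nabla\overline u_h\|_{L^2(U)}$.

Let $0\le\eta\le1$ equal $1$ on $Q_r$ and $0$ outside $Q_{2r}$, with $|\nabla\eta|\le C/r$. Set $z:=\eta(\overline u_h-c_0)$. Then $\overline u_h-\eta z\in\mathcal K_h$, so $\langle\overline u_h,\eta z\rangle_h\le\int f_h\cdot\eta z\le Cr\|z\|$. By symmetry of $A_h$,
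$$c\|z\|^2\le\langle z,z\rangle_h\le\langle\overline u_h,\eta z\rangle_h+Cr^{-2}\|\overline u_h-c_0\|^2_{L^2(U)}.$$
It follows that $\int_{Q_r}|\nabla\overline u_h|^2\le C\int_U|\nabla\overline u_h|^2+Cr^2$. Filling the hole gives
$$\int_{Q_r}|\nabla\overline u_h|^2\le\frac C{C+1}\int_{Q_{3r}}|\nabla\overline u_h|^2+r^2,$$
and iteration proves the decay. By the trace inequality and Campanato's criterion, the traces are bounded in $\mathcal C^{0,\alpha}(\Sigma)$. Uniform convergence then follows from Proposition 3.1. ∎

**Lemma 3.3.** *Fix $1<\gamma<2/(2-\alpha)$ and set $R_h:=(A_h-A)\nabla\overline u_h$. Then*
$$\sum_{I_j\subset\Sigma}\Big(\|R_h\|^\gamma_{W^{1,\gamma}(L_j)}+\ell_j^\gamma\|\nabla\overline u_h\|^\gamma_{L^\gamma(I_j)}\Big)\le Ch^{\gamma-1}.$$

*Proof.* For $r=2^{-k}\ell_j$, let $L_{j,r}$ and $I_{j,r}$ be the parts of $L_j$ and $I_j$ where $r/2<d\le r$. The set $T_h(L_{j,r})$ is covered by a bounded number of disks and half-disks of radius comparable to $r$, whose doubles meet $\partial\Omega_h$ only inside the $j$-th chord. Proposition A.1, Lemma 3.2, (3.2) and the trace inequality give
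$$\|\nabla\overline u_h\|_{L^2(L_{j,r})}+r\|\nabla^2\overline u_h\|_{L^2(L_{j,r})}+r^{1/2}\|\nabla\overline u_h\|_{L^2(I_{j,r})}\le Cr^\alpha .$$
By (3.2) and Hölder's inequality,
$$\|R_h\|_{W^{1,\gamma}(L_{j,r})}\le C\ell_jr^{\alpha-2+2/\gamma},\qquad\|\nabla\overline u_h\|_{L^\gamma(I_{j,r})}\le Cr^{\alpha-1+1/\gamma}.$$
Both exponents are positive. Summing over $k$, the $j$-th term of the statement is at most $C\ell_j^\gamma\le Ch^{\gamma-1}\ell_j$. ∎

We pair the pressure with the rotation of the boundary. Let $\tau_h$ be the unit tangent of $\partial\Omega_h$, and set
$$\omega_h:=n_h\cdot\nabla u_h\,\tau_h,\qquad\omega:=n\cdot\partial_su=\partial_su_n-\kappa u_\tau .$$

**Theorem 3.4 (Limit law).** *Assume (H). For any sequence of subdivisions with $h\to0$, the functions $p_h+iM\omega_h$ generate on $\Gamma_S$ the family $(\nu_{Z(s)})$, where $Z:=p+iM\omega$. Without (H), this holds on every open arc where $\kappa$ does not change sign.*

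*Proof.* It suffices to argue on a compact subarc of the interior of an arc $\Sigma$ as above. Let $\chi\ge0$ be a smooth cut-off, equal to $1$ near this subarc and supported in a thin strip over the interior of $\Sigma$. Set
$$w_h:=\chi\overline u_h,\qquad g_h:=-w_h\cdot n_h,\qquad P_h:=\chi p_h/M,\qquad r_h:=g_h'+\mathcal HP_h.$$
The Signorini conditions hold a.e. on each chord, by Proposition A.1. By Lemma 3.3, $(g_h,P_h,r_h)$ is thus a contact triple. We check the assumptions of Proposition 2.7.

*The gaps and their jumps.* By Lemma 3.2, $g_h\to-\chi u_n$ uniformly. By (3.1), the jump of $g_h$ at the common end $s_j$ of $I_{j-1}$ and $I_j$ is
$$-w_h(s_j)\cdot\big(n_h(s_j^+)-n_h(s_j^-)\big)=\frac{\ell_{j-1}+\ell_j}2\big(m(s_j)+o(1)\big),\qquad m:=-\chi\kappa u_\tau,$$
uniformly in $j$. Riemann sums give $(\mu_h)_\pm\to m_\pm\,ds$.

*The remainders and the pressures.* Let $J_h:=|\partial_sT_h|$, which is $1+O(\ell_j)$ on $I_j$. For smooth $v$ supported near $\operatorname{supp}\chi$, Green's formula on $\Omega_h$, pulled back to $\Omega$, gives
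$$\int_\Omega A\nabla\overline u_h:\nabla v=\int_\Omega(f_h+\operatorname{div}R_h)\cdot v-\int_\Gamma(R_hn+J_hp_hn_h)\cdot v .$$
This is first obtained for $v$ vanishing near the vertices. Logarithmic cut-offs remove that restriction, since $p_h\in L^\gamma$ near $\operatorname{supp}\chi$.

Hence $-\operatorname{div}(Ae(w_h))=k_h$ and $Ae(w_h)n=-\chi p_hn+t_h$, where
$$\begin{aligned}k_h&=\chi(f_h+\operatorname{div}R_h)-(A\nabla\overline u_h)\nabla\chi-\operatorname{div}\big(A(\overline u_h\nabla\chi^\top)\big),\\ t_h&=A(\overline u_h\nabla\chi^\top)n-\chi R_hn-\chi p_h(J_hn_h-n).\end{aligned}$$
By Proposition 3.1 and Lemma 3.3, $k_h$ and $t_h$ converge in $L^\gamma$ to the corresponding data of $\chi u$. Apply Lemma 2.3 to $w_h-\chi u$. We get $P_h\to P:=\chi p/M$ in $H^{-1/2}$, and
$$\mathcal HP_h-n\cdot\partial_sw_h\to r:=\mathcal HP-n\cdot\partial_s(\chi u)\qquad\text{in }L^\gamma(\Gamma).$$
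Lemma 3.3 also gives $(n-n_h)\cdot\partial_sw_h\to0$ in $L^\gamma$. Since $g_h'=-n_h\cdot\partial_sw_h$, we conclude that $r_h\to r$.

Proposition 2.7 now applies. On the subarc, $MW_h=p_h+iMJ_h\omega_h$ and $MW=Z$. The result follows because $J_h\to1$ uniformly and $w\mapsto\nu_w$ commutes with dilations. ∎

**Corollary 3.5 (Pressure and contact set).** *Assume (H). Then $p_h$ generates the laws (1.1), and (1.2) holds on $\Gamma_S\setminus\{u_n=p=q=0\}$. On any arc where $pq\not\equiv0$, the $L^2$ norm of $p_h$ tends to $+\infty$.*

*Proof.* Almost everywhere on $\{u_n=0\}$ we have $Z=p\pm iq$, and elsewhere $p=0$. On the support of $\nu_Z$ one has $\operatorname{Re}z=\sqrt{(z^2)_+}$, which gives (1.1). This law has infinite second moment when $pq>0$, so the last claim follows by truncation and monotone convergence.

On $\{u_n<0\}$, (1.2) follows from the convergence in measure of $\overline u_h\cdot n_h$ to $u_n$. On $\{u_n=0,\ Z\ne0\}$, we use the inclusions $\{p_h>0\}\subset C_h\subset\{\omega_h=0\}$, which hold up to null sets. On the union of the two axes, the indicator functions of $\{\operatorname{Re}z>0\}$ and of $[0,\infty)$ are continuous and equal except at $0$. Since $\nu_Z(\{0\})=0$, the indicator functions of $\{p_h>0\}$ and $\{\omega_h=0\}$ both converge weakly-$*$ to $\nu_Z((0,\infty))=\frac2\pi\arctan(p/q)$. ∎

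In particular, if $pq\not\equiv0$, the solutions $u_h$ cannot be bounded in $H^2(\Omega_h)$, even when $u$ is smooth.

**Corollary 3.6 (Sharpness of the rate).** *If $pq\not\equiv0$, then $\liminf N_h\|\overline u_h-u\|^2>0$ for any sequence of subdivisions.*

*Proof.* Let $\Sigma$ be a compact arc on which $pq>0$. There $u=u_\tau\tau$, and $\kappa$ and $u_\tau$ do not vanish. Set $v:=(\overline u_h-u)/u_\tau$. Since $1/u_\tau\in H^1(\Sigma)$, we have $\|v\|_{H^{1/2}(\Sigma)}\le C\|\overline u_h-u\|$.

On $C_h\cap\Sigma$ we have $v\cdot n_h=-\tau\cdot n_h$, and on each $I_j\cap\Sigma$ the derivative of $-\tau\cdot n_h$ is $\kappa\,n\cdot n_h$. So $|v(s)-v(t)|\ge c|s-t|$ for $s,t\in C_h\cap I_j\cap\Sigma$, and
$$\iint_{\Sigma^2}\frac{|v(s)-v(t)|^2}{|s-t|^2}\ge c^2\sum_j|C_h\cap I_j\cap\Sigma|^2\ge\frac{c^2|C_h\cap\Sigma|^2}{N_h}.$$
By (1.2), which holds on $\Sigma$ without (H), $|C_h\cap\Sigma|$ has a positive limit. ∎

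### 3.3 First-order expansion of the Signorini energy functional

We now assume that the vertices are *equally spaced*: on each component of $\Gamma_S$ the arcs have a common length $\ell$, and $\ell/h\to1$. Assumption (H) is not needed.

A *profile* is a real finite sum $V(s,x)=\sum_kV_k(s)e^{2i\pi kx}$ with $V_k\in\mathcal C^\infty_c(\Gamma_S)$. The notation of Subsection 2.3.2 is applied in the variable $x$, with parameters $M(s)$, $p(s)$, $a(s)$. These are continuous on $\Gamma_S$ by Lemma 2.4.

**Lemma 3.7.** *Given a profile $V$, let $z_h\in H^1_D$ solve the homogeneous elasticity system with trace*
$$\ell V_0n+\ell\sum_{k\ne0}V_ke^{2i\pi kx_h}M\,\mathsf Z_{\operatorname{sgn}k}^{-1}n .$$
*Then $z_h\cdot n=\ell V(s,x_h)$ and, for all $w\in H^1_D$,*
$$\langle z_h,w\rangle=\int_{\Gamma_S}M(|\partial|V)(s,x_h)\,w_n+O(h)\|w\|,\qquad\|z_h\|^2=h\int_{\Gamma_S}M[V]^2+o(h).$$

*Proof.* By Subsection A.2, the trace is real and has the stated normal component. On each component of $\Gamma_S$, the function $e^{2i\pi kx_h}$ is an exponential of frequency $2\pi k/\ell$. Thus (A.2) gives $\Lambda z_h=M(|\partial|V)(s,x_h)\,n+O(h)$ uniformly, which is the first formula. The second follows by taking $w=z_h$ and averaging in $x$. ∎

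**Theorem 3.8 (Energy and displacement errors).** *For equally spaced vertices, the expansions (1.3) hold.*

*Proof.* The functions $E$ and $D$ are integrable, by (2.1) and $D\le2E\le p|a|$. By (2.1) and (3.3), any sequence with $\|w_h\|=O(h^{1/2})$ satisfies
$$\mathcal E_h(u+w_h)-\mathcal J(\Omega)=\tfrac12\|w_h\|^2-\int_{\Gamma_S}p\,w_h\cdot n+o(h). \tag{3.4}$$
Fix $\delta>0$.

*Upper bound.* Let $0\le\chi\le1$ be smooth on $\overline\Omega$ and vanish near $\Gamma_D$. At a given $s\in\Gamma_S$, the Fejér means of $V^*$ converge in $W^{1,3/2}$. Subtracting a small constant from one of them gives a trigonometric polynomial $V$ with
$$V<a(x-\tfrac12)\ \text{ on }[0,1],\qquad\mathcal P(V)<E+\delta. \tag{3.5}$$
These inequalities persist near $s$, and they are convex in $V$. A partition of unity thus gives a profile $V$ satisfying (3.5) on $\Gamma\cap\operatorname{supp}\chi$.

Let $z_h$ be associated with $\chi V$. Its trace is $\chi\tilde z_h$, with $|\tilde z_h|\le Ch$ and $\tilde z_h\cdot n=\ell V(s,x_h)$. Set $v_h:=u+z_h+(1-\chi)(S_hu-u)$. On $\Gamma_S$ we have $v_h=\chi(u+\tilde z_h)+(1-\chi)S_hu$. On $\Gamma\cap\operatorname{supp}\chi$, (3.1) and (3.5) give, for small $h$,
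$$(u+\tilde z_h)\cdot n_h=u_n+\ell\big(V(s,x_h)-a(x_h-\tfrac12)\big)+O(h^2)\le0 .$$
Hence $v_h\in\mathcal K_h$. By (3.4), Lemma 3.7 and $\chi^2\le\chi$,
$$\limsup\frac{\mathcal E_h(v_h)-\mathcal J(\Omega)}h\le\int_{\Gamma_S}\chi(E+\delta)+C_0\int_{\Gamma_S}(1-\chi)p|u|. \tag{3.6}$$
The right-hand side tends to $\int_{\Gamma_S}E$ as $\delta\to0$ and $\chi\to1$ on $\Gamma_S$.

*Lower bound.* At a point where $p>0$, the Fejér means of $P^*$ are strictly positive. So some Fejér mean $U$ of $V^*$ satisfies $M|\partial|U<p$ and $\mathcal D(U)>E-\delta$. These conditions are again open and convex. Let $0\le\psi\le1$ be smooth with compact support in $\{p>0\}$. We use a partition of unity and then multiply by $\psi$. Since $\mathcal D$ is concave and $\mathcal D(0)=0$, we obtain a profile $U$, supported in $\{p>0\}$, with $M|\partial|U\le p$ and $\mathcal D(U)\ge\psi(E-\delta)$.

Let $y_h$ be the field that Lemma 3.7 associates with $U$, and let $w_h:=\overline u_h-u$. The function $\varpi_h:=p-M(|\partial|U)(s,x_h)$ satisfies $0\le\varpi_h\le Cp$, so $\varpi_hu_n=0$. By (3.1), (2.1) and Proposition 3.1,
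$$0\ge\int_{\Gamma_S}\varpi_h\,\overline u_h\cdot n_h=\int_{\Gamma_S}\varpi_h\,w_h\cdot n-\int_{\Gamma_S}\ell a(x_h-\tfrac12)\varpi_h+o(h).$$
Averaging in $x$ and using Lemma 3.7, we get
$$-\int_{\Gamma_S}p\,w_h\cdot n\ge-\langle y_h,w_h\rangle+h\int_{\Gamma_S}Ma\int_0^1(x-\tfrac12)|\partial|U+o(h).$$
Since $\frac12\|w_h\|^2-\langle y_h,w_h\rangle\ge-\frac12\|y_h\|^2$, (3.4) yields
$$\liminf\frac{\mathcal J(\Omega_h)-\mathcal J(\Omega)}h\ge\int_{\Gamma_S}\mathcal D(U)\ge\int_{\Gamma_S}\psi(E-\delta).$$
As $E=0$ on $\{p=0\}$, letting $\delta\to0$ and $\psi\to\mathbf 1_{\{p>0\}}$ proves the first expansion.

*Displacement error.* Strong convexity gives $c\|v_h-\overline u_h\|^2\le\mathcal E_h(v_h)-\mathcal J(\Omega_h)$. By (3.6) and the first expansion, $\limsup h^{-1}\|v_h-\overline u_h\|^2$ tends to $0$ as $\delta\to0$ and $\chi\to1$.

On the other hand, $h^{-1}\|v_h-u\|^2\to\int_{\Gamma_S}\chi^2M[V]^2$ by Lemma 3.7. By (2.2) and (3.5), $M[V-V^*]^2\le2\delta$ on $\Gamma\cap\operatorname{supp}\chi$, so this integral tends to $\int_{\Gamma_S}D$. The triangle inequality concludes the proof. ∎

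## 4 An explicit example

Let $\Omega$ be the unit disk, with polar coordinates $(r,s)$, and let the material be isotropic. Take $\phi\in\mathcal C_c^\infty(\Gamma_S)$ with $\phi\ge0$ and $\phi\not\equiv0$. Take a smooth $\eta(r)$ equal to $0$ near $r=0$ and to $1$ near $r=1$. Define
$$u:=\eta(r)\Big((1-r)\,\frac{M\phi+\lambda\phi'}{\lambda+2\mu}\,e_r+r\phi\,e_s\Big),$$
and let $f$ be a smooth compactly supported extension of $-\operatorname{div}(Ae(u))$.

On the circle, $u_n=0$, $u_\tau=\phi$ and $Ae(u)n=-M\phi\,n$. So $u$ is a $\mathcal C^\infty$ solution to (SP), with $p=q=M\phi$.

The disk is pressed against the foundation on all of $\{\phi>0\}$. By Corollary 3.5, any sequence of inscribed polygons is asymptotically detached from exactly one half of each subarc of this set. For equally spaced vertices, Theorem 3.8 gives
$$\mathcal J(\Omega_h)-\mathcal J(\Omega)\sim\frac{Mh}4\int_{\Gamma_S}\phi^2,\qquad\|\overline u_h-u\|^2\sim\frac{Mh\log2}\pi\int_{\Gamma_S}\phi^2 .$$

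For comparison, insert $\theta_h$ into the boundary expression of the shape gradient in [11, Subsection 3.3], which is proved there for $\mathcal C^2$ fields only. The result is $\int_{\Gamma_S}pu_\tau b_h'+O(h^2)$, and this is $O(h^2)$ after an integration by parts. The term of order $h$ is therefore not detected by the shape gradient.

## Appendix A. Reminders

### A.1 Local regularity

**Proposition A.1.** *The solution to the Signorini problem is $H^2$ near each point of a smooth open part of the contact boundary [7, 12]. If $v$ solves the problem in a half-disk $B_{2r}^+$ whose flat side is a contact boundary, then*
$$\|\nabla^2v\|_{L^2(B_r^+)}\le C\big(r^{-1}\|\nabla v\|_{L^2(B_{2r}^+)}+\|f\|_{L^2(B_{2r}^+)}\big),$$
*with $C$ depending only on $A$. The same estimate holds on interior disks.*

We recall how the flat estimate is obtained. Let $\delta v:=v(\cdot+t\tau)-v$, let $\delta^*$ be the adjoint of $\delta$, and let $0\le\eta\le1$ be a cut-off. The function $v-\frac12\delta^*(\eta^2\delta v)$ is pointwise a convex combination of tangential translates of $v$, so it is admissible. Thus
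$$\int Ae(\delta v):e(\eta^2\delta v)\le\int f\cdot\delta^*(\eta^2\delta v).$$
Korn's inequality for $\eta\,\delta v$ then bounds $\nabla\partial_\tau v$, and the equation bounds $\partial_n^2v$.

### A.2 The Dirichlet-to-Neumann operator

On the smooth domain $\Omega$, the solution operator of the elasticity system with zero trace is bounded from $L^\gamma$ to $W^{2,\gamma}$ for $1<\gamma<\infty$, and from $H^1$ to $H^3$ [1].

Let $\Lambda$ map the trace of a solution of $\operatorname{div}(Ae(w))=0$ to $Ae(w)n$. It is a classical pseudodifferential operator of order $1$ on $\Gamma$, with principal symbol $|\xi|\mathsf Z_\pm(s)$ for $\pm\xi>0$. The surface impedance tensor $\mathsf Z_+$ is Hermitian positive definite, and $\mathsf Z_-=\overline{\mathsf Z_+}$ (see [18]). We define
$$M:=\big(n\cdot\mathsf Z_+^{-1}n\big)^{-1}=\big(n\cdot\mathsf Z_-^{-1}n\big)^{-1}. \tag{A.1}$$

We use the following standard facts [19]. The operator $\Lambda$ has a parametrix $\mathcal N$, with principal symbol $|\xi|^{-1}\mathsf Z_\pm^{-1}$. Operators of order $k$ map $H^t$ to $H^{t-k}$, and those of order $0$ are bounded on $L^\gamma$. Finally, for smooth $\varphi$ supported in a proper arc,
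$$\Lambda(\varphi e^{i\xi s})=|\xi|\,\mathsf Z_\pm\varphi\,e^{i\xi s}+O(1)\quad\text{uniformly on }\Gamma,\text{ as }\xi\to\pm\infty. \tag{A.2}$$
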